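# When Do Clusterings Share a Hierarchy? Small Witnesses for the Tree Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tree model of Balcan, Blum and Vempala, a property of a similarity function is useful if every clustering consistent with it is close to a pruning of one hierarchy. The usual way to show that no such hierarchy exists is to exhibit two or three consistent clusterings that conflict. We ask whether a small witness of this kind always exists, and we determine how large it must be.

We prove a Helly-type theorem. If every $q\ge2$ members of a family of $k$-clusterings fit a common tree with error $\delta$, then the whole family fits a common tree with error $O(\delta+\sqrt{\delta\log k/q})$. Thus subfamilies of size $O(\log k/\epsilon)$ decide, up to a constant factor, whether error $\epsilon$ is achievable. The bound does not depend on the number of points, the number of clusterings, or the sizes of the clusters.

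The trade-off is tight unless $k$ is small relative to the other parameters. The constant factor is also needed: any factor below 2 can require $2^{\Omega(k)}$ clusterings. For fixed $k$ and vanishing error, pairs determine the best error up to a factor $\Theta(k)$, and subfamilies of size $2^{\Theta(k)}$ determine it up to a constant.

The proof is algorithmic. It gives an efficient, noise-tolerant way to learn a hierarchy from flat clusterings submitted as counterexamples, using an optimal $O(\log k/\epsilon)$ of them.

**Keywords:** Hierarchical Clustering, Similarity Functions, Helly-type Theorems, Online Learning, Inductive Setting.

## 1 Introduction

A similarity function rarely singles out one clustering. Balcan, Blum and Vempala [2008] therefore proposed that an algorithm should output a tree, and be judged by the pruning of that tree closest to the target. The algorithm knows only that the target and the similarity function $\mathcal K$ satisfy some property $\mathcal P$. Its tree must then serve every clustering consistent with $\mathcal P$ and $\mathcal K$. They construct such trees for several properties. For another, average attraction, they rule out a tree by displaying three consistent clusterings that conflict.

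This raises a basic question: *when a property admits no tree, must there be a few consistent clusterings that show it?* If so, then to prove that a tree exists one never has to reason about all consistent clusterings at once.

When no error is allowed, two clusterings suffice, since a family of sets forms a hierarchy exactly when every two are nested or disjoint. With errors, small conflicts can accumulate. Imagine a subject catalogue in which each branching has one survey article that could be filed under either subtopic. Each reader follows one path down the catalogue, and wants each survey filed under the subtopic she is skipping. Any two readers disagree about one article. Yet every catalogue is wrong for some reader at every step of her path.

We show that small witnesses nevertheless exist, and we find their size.

### 1.1 Perspective

The other model of [Balcan *et al.*, 2008] allows a short list of clusterings as output. There the obstructions are understood: a short list exists unless many consistent clusterings are pairwise far apart. Our results supply a corresponding description for the tree model.

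A tree can have exponentially many prunings of size $k$, so one might expect witnesses of size exponential in $k$. This is so if the error must be determined to within a factor less than 2. For a larger constant factor the dependence becomes logarithmic. Informally, one clustering reports on all the points at once, each at a single scale, and only about $\log k$ scales matter.

### 1.2 Our Results

For a family of $k$-clusterings, let $\tau$ be the least error with which one tree fits all its members. Let $\tau_q$ be the largest such error over subfamilies of at most $q$ members.

- Our main result (Theorem 5.4) is that for every $q\ge2$,
$$\tau_q\le\tau\le O\Big(\tau_q+\sqrt{\tau_q\log k/q}\Big).$$
So, for $c$ above an absolute constant, $\tau>c\epsilon$ implies that some $O(1+\log k/(c^2\epsilon))$ members already fail to fit a tree with error $\epsilon$.

- We give a matching lower bound in $k$, $c$ and $\epsilon$ simultaneously, provided $k$ is not too small (Theorem 6.2). For $c<2$, witnesses can require size $2^{\Omega(k)}$ even when $\epsilon$ is constant (Theorem 6.3).

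- For small $k$ we show $\tau\le16k\,\tau_2$ and $\tau\le5\,\tau_{2^{9k}}$. The dependence on $k$ has the right order in the first factor and in the second exponent (Section 3).

- We give a deterministic polynomial-time online algorithm that must commit to a tree before seeing each clustering. Over $R$ rounds, its total error is at most a constant times that of the best fixed tree, plus $O(\log kR)$ (Theorem 5.1).

- A witness remains visible on a random sample of $O(k^2\log k/\tau^2)$ points (Theorem 7.1).

We have not optimized constants. The lower bounds concern general properties, and specific properties may have smaller witnesses.

### 1.3 Related Work

We know of no earlier study of this question for approximate prunings. The closest results are the following.

**The Tree Model:** Algorithms 4 and 5 of [Balcan *et al.*, 2008] assemble a tree from clusters that are pairwise nested or disjoint up to $gn$ points. Their Theorem 5.5 bounds the resulting error by $O(k\sqrt g)$. Read as a statement about pairs, this corresponds to $\tau=O(k\sqrt{\tau_2})$. We improve it to $O(\min\{k\tau_2,\sqrt{\tau_2\log k}\})$. Balcan, Liang and Gupta [2014] give a robust linkage algorithm for a specific property, assuming a minimum cluster size.

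**Compatibility of Characters:** Phylogenetics studies exact Helly-type questions, with a different notion of a tree displaying a partition. Pairs suffice for partitions into two parts [Buneman, 1971], and triples suffice for three parts [Lam *et al.*, 2011]. No bounded number suffices for eight parts [van Iersel *et al.*, 2019].

**Approximate Helly Theorems:** Adiprasito *et al.* [2020] prove a dimension-free Helly theorem for convex sets in Euclidean space, with error $1/\sqrt q$. Our bound has a similar form, but it concerns a non-convex class, and its error term shrinks with $\tau_q$.

**Fitting and Learning Hierarchies:** Cohen-Addad *et al.* [2021] give a constant-factor approximation for fitting a nested sequence of partitions to a given sequence. There each input comes with its level, and the cost is summed over pairs of points. Hierarchies have also been learned exactly from $\Theta(n\log n)$ triplet queries; see [Emamjomeh-Zadeh and Kempe, 2018]. Our feedback is richer and our goal is approximate, which removes the dependence on $n$.

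**Techniques:** Algorithm 2 below resembles the bottom-up assembly of cleaned sets in [Cohen-Addad *et al.*, 2021] and the median test in [Balcan *et al.*, 2014]. Extracting a small certificate from a counterexample-driven algorithm is a known idea [Hellerstein *et al.*, 1996, Bădoiu and Clarkson, 2003]. Algorithm 3 uses the standard greedy argument for covering problems [Bar-Yehuda and Even, 1981]. Lemma 5.2 combines a digital search tree [Knuth, 1998] with scale-by-scale counting, as for online Steiner trees [Imase and Waxman, 1991].

## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points and let $k\ge2$. Logarithms are to base 2. A *$k$-clustering* is a partition of $S$ into at most $k$ nonempty clusters. The *distance* between two clusterings is the least fraction of points misclassified under a one-to-one matching of their clusters, padding with empty clusters as needed. This is a metric.

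Two sets *cross* if they are neither nested nor disjoint. A *tree* is a family of pairwise non-crossing subsets of $S$, called *nodes*. We always include $\emptyset$, $S$ and the singletons. A *pruning* is a partition of $S$ into nodes. As in [Balcan *et al.*, 2008], it may have more clusters than the target. We write $err(\mathcal C,T)$ for the distance from $\mathcal C$ to the nearest pruning of $T$.

**Definition 1** *The* **tree error** *of a family $\mathcal F$ of clusterings is*
$$\tau(\mathcal F)=\min_T\max_{\mathcal C\in\mathcal F}err(\mathcal C,T).$$
*We let $\tau_q(\mathcal F)$ be the maximum of $\tau(\mathcal G)$ over $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le q$.*

The intended example is the family of $k$-clusterings consistent with a property $\mathcal P$ and a similarity function $\mathcal K$. Its tree error is the best guarantee any output tree can have. A property is an arbitrary relation between clusterings and similarity functions, so every family arises in this way.

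**Definition 2** *The* **witness complexity** *$w_c(\epsilon,k)$ is the least $q\ge1$ such that, for every finite $S$ and every family $\mathcal F$ of $k$-clusterings of $S$, $\tau_q(\mathcal F)\le\epsilon$ implies $\tau(\mathcal F)\le c\epsilon$.*

**Notation.** It is often easier to measure error one cluster at a time. Let
$$d(C,T)=\min_{N\in T}|C\triangle N|,\qquad D(\mathcal C,T)=\frac1n\sum_{C\in\mathcal C}d(C,T).$$
Since $\emptyset$ is a node, $d(C,T)\le|C|$ and $D(\mathcal C,T)\le1$. A *crossing triple* for $C,C'$ consists of one point from each of $C\cap C'$, $C\setminus C'$ and $C'\setminus C$.

**Lemma 2.1** *Let $T$ be a tree.*

*(a) For every clustering $\mathcal C$, we have $err(\mathcal C,T)\le D(\mathcal C,T)\le2\,err(\mathcal C,T)$.*

*(b) For any nodes $N,N'$, every crossing triple for $C,C'$ meets $C\triangle N$ or $C'\triangle N'$. In particular, if $\mathcal C$ and $\mathcal C'$ are matched to prunings of $T$, then every crossing triple for $C\in\mathcal C$ and $C'\in\mathcal C'$ contains a point misclassified for one of them.*

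**Proof:** Suppose each $C\in\mathcal C$ is matched to a node $N_C$ of a pruning, or to $\emptyset$. Every point of $C\triangle N_C$ is misclassified, and each point lies in at most two of these sets. Hence $D\le2\,err$.

Conversely, let each $C$ choose a nearest node $N_C$. Match each maximal nonempty chosen node to one cluster that chose it, and complete the pruning with singletons. A misclassified point of $C$ lies in $C\setminus N_C$, or in $N_{C'}\setminus C'$ for some other cluster $C'$. Hence $err\le D$.

For (b), a crossing triple avoiding both symmetric differences would be a crossing triple for $N,N'$. ■

### 2.1 Structure of this paper

Section 3 treats fixed $k$. Section 4 shows how to assemble a tree from clusters with known exceptions. Section 5 uses this to obtain the online algorithm and the main theorem. Section 6 gives the lower bounds, and Section 7 considers samples.

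## 3 Simple Bounds

We start with the catalogue example.

**Theorem 3.1** *For all $\ell\ge1$ and $n\ge2^{\ell+1}$, there is a family of $(\ell+2)$-clusterings of $n$ points with $\tau\ge\ell/(2n)$ and $\tau_q\le(\log q)/n$ for every $q$.*

**Proof:** Place one point at each vertex of a complete binary tree of depth $\ell$. Let $S_v$ be the set of points in the subtree of $v$. Each root-to-leaf path $v_0,\dots,v_\ell$ defines a clustering. Its clusters are the sets $S_{v_i}\setminus S_{v_{i+1}}$, the set $S_{v_\ell}$, and the set of all unplaced points.

If $v$ has children $u,u'$, then $S_v\setminus S_u$ and $S_v\setminus S_{u'}$ cross, so any tree $T$ lacks one of them. Walking down accordingly gives a clustering with $D\ge\ell/n$, and hence $err\ge\ell/(2n)$.

Given $q$ paths, take as nodes the set of unplaced points and all the $S_v$. At each internal $v$, also take $S_v\setminus S_u$ for a child $u$ used by at least half the paths through $v$. A path that takes the other child pays only for the point at $v$. It can do so at most $\log q$ times. ■

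So pairs can be off by a factor $\Omega(k)$, and a constant factor can require $2^{\Omega(k)}$ clusterings. We now match both statements.

**Algorithm 1** Top-Down Splitting

Input: A family $\mathcal F$ and a number $a\ge0$. Output: A tree.

1. Begin with the node $X=S$.
2. Call a cluster $C'$ of a member of $\mathcal F$ *eligible* if both $X\cap C'$ and $X\setminus C'$ have more than $4a$ points.
3. If some cluster is eligible, choose an eligible $C'$ maximizing $|X\cap C'|$. Add the nodes $X\cap C'$ and $X\setminus C'$, and recurse on both.

**Theorem 3.2** *Every family of $k$-clusterings satisfies $\tau\le16k\,\tau_2$.*

**Proof:** Run Algorithm 1 with $a=2\tau_2n$. By Lemma 2.1(b), for any two members there is a set of at most $a$ points meeting all their crossing triples.

Fix $\mathcal C\in\mathcal F$. Call a node $X$ *settled* if

(i) $|X\setminus C|\le4a$ for some $C\in\mathcal C$, or

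(ii) $|X\cap C|\le4a$ for all $C\in\mathcal C$.

Starting from $\{S\}$, we repeatedly replace an unsettled node by its children. We mark points so that the unmarked points of each cluster of $\mathcal C$ always lie in a single current node.

Let $X$ be unsettled. Some cluster of $\mathcal C$ is then eligible, so $X$ was split by a cluster $C'$ of some member $\mathcal C'$. Mark a set $W$ of at most $a$ points meeting all crossing triples of $\mathcal C$ and $\mathcal C'$.

Suppose some $C\in\mathcal C$ has points outside $W$ in both children. Then $C'\setminus W\subseteq C$, so there is only one such $C$. Since (i) fails, either $C$ is eligible or $|X\cap C|\le4a$. In both cases $|X\cap C|\le|X\cap C'|$, and therefore
$$|(X\cap C)\setminus C'|\le|(X\cap C')\setminus C|\le a.$$
Marking $(X\cap C)\setminus C'$ restores the invariant. Thus each split marks at most $2a$ points.

After $s\ge1$ splits there are $s+1$ current nodes, each with more than $4a$ points. All but at most $k$ of them are entirely marked. So $4a(s+1-k)\le2as$, and the number of marked points is at most $2as\le4ak$.

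At the end, match each node of type (i) to its cluster $C$, provided it contains unmarked points of $C$. A node of either type then misclassifies at most $4a$ unmarked points for each cluster that has unmarked points in it. The total error is at most $8ak=16k\tau_2n$ points. ■

**Theorem 3.3** *Every family of $k$-clusterings satisfies $\tau\le5\tau_q$ for $q=2^{9k}$.*

**Proof:** Let $\delta=\tau_q$. We claim that, for any tree $T$, the $k$-clusterings with $err(\mathcal C,T)\le\delta$ fall into fewer than $q$ classes of diameter at most $4\delta$. Given this, a maximal subfamily with pairwise distances above $4\delta$ has fewer than $q$ members. It therefore fits a tree with error $\delta$, and that tree fits the whole family with error $5\delta$.

To prove the claim, refine $T$ to be binary. Call a node *large* if it has more than $\delta n/k$ points. Divide the large nodes into chains, putting a node in its parent's chain when it is the only large child. The chains form a full binary tree $T'$.

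Match $\mathcal C$ to its best pruning, and keep the matched nodes that are large. All but $2\delta n$ points are correctly classified in kept nodes. Define the *type* of $\mathcal C$ to be the set of chains containing kept nodes. It is an antichain of $T'$. Two clusterings of the same type are within distance $4\delta$, by matching clusters that use the same chain.

Extend a type to a pruning of $T'$. The top nodes of the added chains are large, and are disjoint from each other and from the kept nodes. So at most $2k$ chains are added. A binary tree has at most $4^{j-1}$ prunings of size $j$, so the number of types is at most $\sum_{j\le3k}4^{j-1}2^j<2^{9k}$. ■

## 4 Assembling a Tree

Consider sets $C_1,\dots,C_M$, each with its own *exception set* $E_i\subseteq S$. Call this system *compatible* if, for all $i,j$, every crossing triple for $C_i,C_j$ meets $E_i\cup E_j$. Write $I_i=C_i\setminus E_i$ and $J_i=C_i\cup E_i$. Compatibility says that
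$$I_i\cap I_j=\emptyset\quad\text{or}\quad I_i\subseteq J_j\quad\text{or}\quad I_j\subseteq J_i.\tag{1}$$
We build a tree in which each set pays only for its own exceptions.

**Algorithm 2** Majority Linkage

Input: A compatible system. Output: A tree.

1. Discard every $i$ with $|E_i|\ge|J_i|/3$. Order the remaining indices by nondecreasing $|J_i|$.
2. Put each point in a group by itself.
3. For each remaining $i$ in order, merge all current groups $G$ with $|G\cap I_i|\ge\frac23|G|$ into one group.
4. Output the tree whose nodes are all groups ever formed.

**Theorem 4.1** *The output $T$ of Algorithm 2 satisfies $d(C_i,T)\le19|E_i|$ for every $i$.*

**Proof:** A discarded index has $d(C_i,T)\le|J_i|\le3|E_i|$. So fix a remaining index $i$, and write $I=I_i$, $J=J_i$ and $\eta=|E_i|$. We consider the run only up to and including step $i$.

We first bound how far earlier sets can reach out of $J$. Call an earlier index $j$ an *intruder* if $I_j$ meets $I$ but is not contained in $J$. By (1), an intruder has $I\subseteq J_j$. Since $|J_j|\le|J|$,
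$$|J_j\setminus I|\le\eta\qquad\text{and}\qquad|I\setminus I_j|\le|E_j|<|J|/3<|I|/2.$$
In particular, the sets $I_j$ of any two intruders intersect.

Let $U$ be the union of $I_j\setminus J$ over all intruders. For each $u\in U$, fix an intruder $j(u)$ with $u\in I_{j(u)}$. By (1), any $u,v\in U$ satisfy $u\in J_{j(v)}$ or $v\in J_{j(u)}$. Each $J_{j(u)}$ contains at most $\eta$ points of $U$. Hence $|U|^2/2\le|U|\eta$, so $|U|\le2\eta$. The set $B=E_i\cup U$ thus has at most $3\eta$ points, and for every $j$ up to and including $i$,
$$I_j\cap I\ne\emptyset\ \Longrightarrow\ I_j\subseteq I\cup B.\tag{2}$$

Let $B^*$ be the union of all groups $G$ formed so far, including singletons, with $|G\cap B|\ge|G|/3$. The maximal such groups are disjoint, so $|B^*|\le9\eta$. Call a group *inside* if at least two thirds of its points lie in $I\cup B$. We use the following observation.

(∗) *Suppose $G$ is inside, $G\not\subseteq B^*$, and $|G\cap I_j|\ge\frac23|G|$. Then $I_j\subseteq I\cup B$.*

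Indeed, less than a third of $G$ lies in $B$, so more than a third lies in $I$. Thus $I_j$ meets $I$, and (2) applies.

First, every inside group $G$ is contained in $I\cup B^*$. We argue by induction on $|G|$, and may assume $G\not\subseteq B^*$. If $G$ is a singleton, it lies in $I$. Otherwise it was formed at some step $j$, and (∗) gives $I_j\subseteq I\cup B$. All the groups merged to form $G$ are then inside, and the induction hypothesis applies to them.

Second, the group of a point $x\in I\setminus B^*$ is always inside. This holds at the start. If the group of $x$ is merged at step $j$, then (∗) gives $I_j\subseteq I\cup B$, so the new group is inside too.

Now let $N$ be the union of the groups selected at step $i$, possibly empty. It is a node, and $N\subseteq I\cup B^*$ by the first fact. Suppose $x\in I\setminus B^*$ is not in $N$. By both facts, its current group $G$ lies in $I\cup B^*$. Since $G$ was not selected, $|G\cap I|<2|G\setminus I|$. These groups are disjoint from each other and from $N$, so
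$$|I\triangle N|\le|B^*\cap I|+2|B^*\setminus I|\le18\eta.$$
Finally, $|C_i\triangle I|\le\eta$. ■

As a first consequence, $\tau_q$ grows at most linearly in $q$.

**Lemma 4.2** *For $R\ge q\ge2$, every family satisfies $\tau_R\le114\,(R/q)\,\tau_q$.*

**Proof:** Divide the given clusterings into $p=\lceil R/\lfloor q/2\rfloor\rceil$ batches of size at most $\lfloor q/2\rfloor$. Then $1\le p-1\le3R/q$. For every two distinct batches, fix a tree that fits both with error $\tau_q$.

For each cluster $C$ of each clustering, let $E_C$ be the union of the sets $C\triangle N$, where $N$ is a nearest node in each of the $p-1$ trees involving that clustering's batch. Any two clusters share one of these trees, so the system is compatible by Lemma 2.1(b). The exception sets of any one clustering have total size at most $2(p-1)\tau_qn$. Theorem 4.1 and Lemma 2.1(a) give the result. ■

## 5 Learning a Tree from Counterexamples

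We now let clusterings arrive one at a time. Think of a published hierarchy whose users submit their own clustering whenever they cannot find it among the prunings.

**Algorithm 3** Online Majority Linkage

Start with no stored clusters. In round $t=1,2,\dots$:

1. Output the tree $T_t$ that Algorithm 2 builds from the stored clusters and their exception sets.
2. Receive a clustering $\mathcal C_t$. Store its clusters under new indices, with empty exception sets.
3. While some stored $C_i,C_j$ have a crossing triple disjoint from $E_i\cup E_j$, add its three points to both $E_i$ and $E_j$.

The algorithm has no parameters and runs in polynomial time. The clustering $\mathcal C_t$ may be chosen after seeing $T_t$.

**Theorem 5.1** *Let $\mathcal C_1,\dots,\mathcal C_R$ be $k$-clusterings, let $T$ be any tree, and put $\Lambda=\sum_{t\le R}D(\mathcal C_t,T)$. Then*
$$\sum_{t\le R}D(\mathcal C_t,T_t)\le461\Lambda+12\log(kR)+15.$$
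*Moreover, there is a set $Q$ of at least $R/2$ rounds with*
$$\sum_{t\in Q}D(\mathcal C_t,T_t)\le461\Lambda+86\log k.\tag{3}$$

**Proof:** List the clusters in order of arrival as $C_1,\dots,C_M$, so that $M\le kR$. Let $N_i$ be a node of $T$ nearest to $C_i$, and put $d_i=|C_i\triangle N_i|$. Thus $\sum_id_i=\Lambda n$. Let $E_i$ denote the final exception sets.

Each pass through Step 3 makes six new insertions. By Lemma 2.1(b), at least one of them inserts a point of some $C_i\triangle N_i$ into $E_i$. Hence $\sum_i|E_i|\le6\Lambda n$.

Apply Lemma 5.2 (stated below) to $N_1,\dots,N_M$. Let $i\ge2$ arrive in round $t$, and let it have parent $j$ and depth $h$. We claim that
$$d(C_i,T_t)\le|C_i\triangle C_j|+19|E_j|\le d_i+d_j+19|E_j|+4\cdot2^{-h}n.\tag{4}$$
If $j$ arrived in an earlier round, the first inequality follows from Theorem 4.1, because exception sets only grow. If $j$ arrived in the same round, then $C_i$ and $C_j$ are disjoint, and $d(C_i,T_t)\le|C_i|\le|C_i\triangle C_j|$. The second inequality is the triangle inequality together with Lemma 5.2.

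Each index has at most four children. So the first three terms on the right of (4) sum to at most $(1+4+4\cdot19\cdot6)\Lambda n=461\Lambda n$.

The last term sums to at most $12n$ at each depth. Put $H=\lceil\log(kR)\rceil$. The indices deeper than $H$ contribute at most $2n$ in all, and index 1 costs at most $n$. This proves the first bound.

For (3), we may assume $R\ge12$, since $D\le1$. Let $h_0=\lfloor\log(R/12)\rfloor$. Fewer than $6\cdot2^{h_0}\le R/2$ indices have depth at most $h_0$. Let $Q$ consist of the rounds containing none of them. Over these rounds, the last term of (4) sums to at most
$$\big(12(H-h_0)+2\big)n\le(12\log k+74)n\le86\,n\log k.\qquad■$$

**Lemma 5.2** *Let $N_1,\dots,N_M$ be nodes of a tree on $n$ points, with repetitions allowed. We can give each $i\ge2$ a parent $\pi(i)<i$ so that, with index 1 at depth 0:*

- *each index has at most four children;*
- *at most $3\cdot2^h$ indices have depth $h$;*
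- *an index $i$ of depth $h\ge1$ satisfies $|N_i\triangle N_{\pi(i)}|\le4\cdot2^{-h}n$.*

**Proof:** Identify the points with consecutive subintervals of $[0,1]$ of length $1/n$, ordered so that every node is an interval $[a,b]$. Represent this node by $(a,b)\in[0,1]^2$, and represent $\emptyset$ by $(0,0)$. Two nodes differ in at most $(|a-a'|+|b-b'|)n$ points.

Consider the nested partitions of $[0,1]^2$ into dyadic squares of side $2^{-h}$, for $h\ge0$. In order, let each index claim the largest unclaimed square containing its representative. Its parent is the owner of the next larger square. The first and third assertions follow.

For the second, label the squares of side $2^{-h}$ by integer coordinates $(\alpha,\beta)$. Claimed squares have $\alpha\le\beta$. No two of them satisfy $\alpha<\alpha'<\beta<\beta'$, since their nodes would cross. Those with $\alpha<\beta$ are therefore the edges of an outerplanar graph on $2^h$ vertices, and number at most $2\cdot2^h$. At most $2^h$ have $\alpha=\beta$. ■

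**Corollary 5.3**

*(a) Suppose some tree has error at most $\epsilon>0$ on each of $\mathcal C_1,\dots,\mathcal C_R$, while $err(\mathcal C_t,T_t)>2000\epsilon$ for every $t$. Then $R\le2\log k/\epsilon$.*

*(b) For every $R\ge1$, every family of $k$-clusterings satisfies $\tau\le1844\,\tau_R+172\log k/R$.*

**Proof:** In (a), inequality (3) gives $1000R\epsilon\le922R\epsilon+86\log k$.

For (b), choose $\mathcal C_t$ from the family to maximize $D(\mathcal C_t,T_t)$. This maximum is at least $\tau$. The chosen clusterings fit some tree with $\Lambda\le2R\tau_R$. Now (3) gives $R\tau/2\le922R\tau_R+86\log k$. ■

If the family is given as a list, the proof of (b) efficiently finds both a tree and a witness. The best $T_t$ has error at most $1844\,\tau(\mathcal G)+172\log k/R$ on the entire list, where $\mathcal G=\{\mathcal C_1,\dots,\mathcal C_R\}$.

We can now prove the main theorem.

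**Theorem 5.4** *There is an absolute constant $A$ such that, for every family of $k$-clusterings and every $q\ge2$,*
$$\tau\le A\Big(\tau_q+\sqrt{\tau_q\log k/q}\Big).$$

**Proof:** If $\tau_q=0$, use Theorem 3.2. Otherwise, Corollary 5.3(b) and Lemma 4.2 give
$$\tau\le1844\cdot114\,\frac Rq\,\tau_q+\frac{172\log k}R$$
for every $R\ge q$. Take $R=\max\{q,\lceil\sqrt{q\log k/\tau_q}\rceil\}$. ■

## 6 Lower Bounds

To show that Theorem 5.4 is tight, we place conflicts on the edges of a graph whose small subgraphs are sparse. The factor $\log k$ arises because the same points can carry a separate conflict at each scale.

**Theorem 6.1** *Let $q,r,m\ge1$ and $b\ge0$ be integers with $6qr\le m2^b$. Put $\kappa=\lceil2\log r\rceil+10$ and $\Delta=\kappa r$. There is a family of clusterings, each with at most $\Delta(b+3^m)$ clusters, such that*
$$\tau\ge2^{-b}/6\qquad\text{and}\qquad\tau_q\le2^{-b}/r.$$

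**Proof:** *The graph.* Let $L=m2^b$. Take $\Delta$ independent random perfect matchings between $L$ left vertices and $L$ right vertices. For $1\le s\le q$, the probability that some $s$ left and $s$ right vertices span at least $\kappa s$ edges is at most
$$\binom Ls^2\binom{\Delta s}{\kappa s}\Big(\frac sL\Big)^{\kappa s}\le\Big[e^4r^2\Big(\frac{ers}L\Big)^{\kappa-2}\Big]^s\le\big[e^4r^22^{2-\kappa}\big]^s<4^{-s}.$$
So we can fix matchings for which every set of $s\le q$ vertices spans fewer than $\kappa s$ edges, counted with multiplicity.

*The clusterings.* The data consist of $\Delta$ regions, one per matching. A region consists of $2^b$ blocks, arranged as the leaves of a complete binary tree. A block consists of $3^m$ points, arranged as the leaves of a complete ternary tree. Thus $n=\Delta2^b3^m$.

A *site* is a block together with a depth $j\in\{0,\dots,m-1\}$. Identify the $L$ sites of each region with the $L$ edges of its matching.

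Each vertex $v$ defines a clustering. In each region, the edge at $v$ selects a block and a depth $j$. The $b$ subtrees hanging off the path to that block are clusters. Each depth-$j$ node of the block, with children $A_1,A_2,A_3$, gives two more clusters:

- $A_1\cup A_2$ and $A_3$, if $v$ is a left vertex;
- $A_1$ and $A_2\cup A_3$, if $v$ is a right vertex.

There are at most $\Delta(b+3^m)$ clusters in all.

*The whole family.* The endpoints of an edge have $3^{m-1}$ disjoint crossing triples at its site. The edges at a vertex lie in different regions. By Lemma 2.1(b), any tree therefore misclassifies at least $\Delta L3^{m-1}$ points, summed over the $2L$ vertices. Some vertex has error at least $2^{-b}/6$.

*Small subfamilies.* Take at most $q$ vertices. Repeatedly remove one that has fewer than $2\kappa$ edges to those remaining. Award each edge between them to the endpoint removed later. Award each edge with just one endpoint among them to that endpoint.

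Form a tree from the regions, all nodes of the binary and ternary trees, and the winner's clusters at each awarded site. These sets do not cross. A vertex misclassifies points only at edges it lost, and there only the middle children $A_2$, which hold $3^{m-1}$ points. Its error is less than $2\kappa3^{m-1}/n\le2^{-b}/r$. ■

Combining the bounds determines the witness complexity.

**Theorem 6.2** *There is an absolute constant $c_0$ such that the following hold for $c\ge c_0$ and $0<\epsilon\le1/(12c)$. Put $K=c_0\,c\log c$.*

*(a) If $k\ge K\log(1/\epsilon)$ and $c\le k^{0.9}$, then, with absolute implied constants,*
$$w_c(\epsilon,k)=\Theta\Big(1+\frac{\log k}{c^2\epsilon}\Big).$$

*(b) If $c$ is fixed, $k$ is sufficiently large, and $k<K\log(1/\epsilon)$, then $w_c(\epsilon,k)=2^{\Theta(k)}$.*

**Proof:** (a) Take $c_0\ge2A$. By Theorem 5.4, any $q\ge\max\{2,\,4A^2\log k/(c^2\epsilon)\}$ suffices.

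For the lower bound, choose $b\ge0$ with $6c\epsilon<2^{-b}\le12c\epsilon$. Put $r=\lceil12c\rceil$, so that $\Delta=O(c\log c)$, and put $m=\lfloor\log_3(k/(2\Delta))\rfloor$. For large enough $c_0$, the assumption $k\ge K\log(1/\epsilon)$ gives $m\ge1$ and $\Delta(b+3^m)\le k$. The assumption $c\le k^{0.9}$ then gives $m=\Omega(\log k)$.

For each $q\le m2^b/(6r)$, Theorem 6.1 supplies a family with $\tau_q\le\epsilon$ and $\tau>c\epsilon$. Hence
$$w_c(\epsilon,k)\ge\frac{m2^b}{6r}\ge\frac m{936\,c^2\epsilon}.$$

(b) The upper bound is Theorem 3.3. For the lower bound, put $\ell=\lfloor k/K\rfloor-2$, $j=\lfloor\ell/(5c)\rfloor$ and $n=\lceil j/\epsilon\rceil$. For large $k$ we have $j\ge1$ and $2^{\ell+1}\le n\le2j/\epsilon$. Theorem 3.1 gives a family with $\tau_{2^j}\le\epsilon$ and $\tau\ge\ell\epsilon/(4j)>c\epsilon$. ■

**Note:** In the range of part (a), for constant $c$, the number of counterexamples in Corollary 5.3(a) is optimal up to a constant factor. A family with $\tau>c\epsilon$ and $\tau_q\le\epsilon$ supplies a counterexample to every tree any algorithm proposes, and the first $q$ of these fit a common tree with error $\epsilon$.

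**A too-small factor:** One might hope to improve the conclusion $\tau=O(\epsilon)$ to $\tau\le1.01\epsilon$ by examining a few more clusterings. In fact exponentially many are needed.

**Theorem 6.3** *For every $1\le c<2$ there is an $\epsilon>0$ such that $w_c(\epsilon,k)=2^{\Omega(k)}$.*

**Proof:** We may assume $k$ is even. Take $k/2$ disjoint triples $x,y,z$. Let $\mathcal F$ consist of all clusterings that split each triple as $\{x,y\},\{z\}$ or as $\{x\},\{y,z\}$.

Fix a tree, and match each member to a best pruning. By Lemma 2.1(b), each triple has a splitting such that every member using it has a misclassified point in that triple. The member using all these splittings has error at least $1/3$. So $\tau\ge1/3$.

Now fix $q$ members, and use the clusters of a uniformly random member as the tree. For each fixed member, it loses one point in each triple independently with probability $1/2$. Hoeffding's inequality and a union bound give
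$$\tau_q\le\frac16+\frac13\sqrt{\frac{\ln(2q)}k}.$$
Any $\epsilon$ with $1/6<\epsilon<1/(3c)$ proves the claim. ■

## 7 Inductive Setting

Our witnesses so far use few clusterings, but all of the points. Suppose now that $\mathcal F$ is a family of $k$-clusterings of a large finite instance space $X$, and that we see only an independent uniform sample. Repeated draws count as distinct points. The following result needs no bound on the size or clustering complexity of $\mathcal F$.

**Theorem 7.1** *There is an absolute constant $c_1$ such that, if $\tau=\tau(\mathcal F)>0$, some subfamily $\mathcal G$ of size $O(\log k/\tau)$ has the following property. For a sample of $s\ge c_1k^2\log k/\tau^2$ points, with probability at least $0.9$, the restriction of $\mathcal G$ to the sample has tree error at least $\tau/c_1$.*

**Proof:** Let $n=|X|$ and $R=\lceil344\log k/\tau\rceil$. Run Algorithm 3 on $X$ for $R$ rounds, choosing clusterings as in Corollary 5.3(b). Let $\mathcal G$ be the chosen clusterings, and let $Z$ be the number of triples found in Step 3.

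By Theorem 4.1, the tree $T_{R+1}$ has $\Lambda\le114Z/n$. Applying (3) to this tree gives $R\tau/4\le461\cdot114\,Z/n$. Thus $Z/n=\Omega(R\tau)$.

Suppose $z_{ij}$ triples were found for the pair $i<j$. Their points form three sets of size $z_{ij}$, lying in $C_i\cap C_j$, $C_i\setminus C_j$ and $C_j\setminus C_i$. All such sets involving a fixed index $i$ are disjoint, since a point enters $E_i$ only once.

Let $\hat z_{ij}$ be the least number of sample points in one of the three sets. From these points we can form $\hat z_{ij}$ disjoint crossing triples. By Lemma 2.1(b), every tree $T$ on the sample satisfies
$$\sum_id(C_i,T)\ge\sum_{i<j}\hat z_{ij},$$
where the clusters are restricted to the sample.

Put $\mu_{ij}=sz_{ij}/n$ and $\mu=sZ/n$. Each of the three counts has mean $\mu_{ij}$ and variance at most $\mu_{ij}$. So the expected shortfall $\mathbf E\max\{\mu_{ij}-\hat z_{ij},0\}$ is at most $3\sqrt{\mu_{ij}}$. There are at most $(kR)^2$ pairs, so by Cauchy–Schwarz the expected total shortfall is at most $3kR\sqrt\mu$.

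For large enough $c_1$ we have $\mu\ge3600k^2R^2$. Markov's inequality then gives $\sum\hat z_{ij}\ge\mu/2$ with probability at least $0.9$. In that event, every tree on the sample has $D\ge\mu/(2sR)=\Omega(\tau)$ for some member of $\mathcal G$. Lemma 2.1(a) completes the proof. ■

## 8 Conclusions and Discussion

Up to a constant factor in the error, whether a property admits a hierarchy is a local question. If no tree achieves error $O(\epsilon)$, then $O(\log k/\epsilon)$ consistent clusterings already rule out error $\epsilon$, and their conflict can be seen on a small random sample. For someone designing a property, checking pairs loses a factor of order at most $k$, and this loss is real in general. Checking $O(\log k/\epsilon)$ clusterings at a time loses only a constant.

The online algorithm also gives a form of interactive feedback suited to the tree model. A hierarchy can be corrected by its users, and the number of corrections does not grow with the data set or with the number of users.

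### 8.1 Open questions

For fixed $\epsilon$, the witness complexity can be exponential in $k$ when $c<2$, and it is at most logarithmic when $c\ge2000$. Is it logarithmic for every $c>2$?

Theorems 3.2 and 3.3 show that the example of Theorem 3.1 is extremal, up to constants, at $q=2$ and at $q=2^{9k}$. We do not know whether it is extremal in between, that is, whether $\tau=O(1+k/\log q)\,\tau_q$ always holds.

Finally, Algorithm 3 reduces tree clustering to the problem of finding a consistent clustering that a given tree fits badly. For which natural properties can such a clustering be found efficiently?

## References

[Adiprasito *et al.*, 2020] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020. arXiv:1806.08725.

[Bădoiu and Clarkson, 2003] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

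[Balcan *et al.*, 2008] M.-F. Balcan, A. Blum, and S. Vempala. Clustering via similarity functions: theoretical foundations and algorithms. Full version of "A discriminative framework for clustering via similarity functions," *STOC*, 2008. Numbering refers to the full version.

[Balcan *et al.*, 2014] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research*, 2014. arXiv:1401.0247.

[Bar-Yehuda and Even, 1981] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

[Buneman, 1971] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

[Cohen-Addad *et al.*, 2021] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In *FOCS*, 2021. arXiv:2110.02807.

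[Emamjomeh-Zadeh and Kempe, 2018] E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. In *SODA*, 2018. arXiv:1708.00149.

[Hellerstein *et al.*, 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

[Imase and Waxman, 1991] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 1991.

[Knuth, 1998] D. E. Knuth. *The Art of Computer Programming*, volume 3, second edition. Addison-Wesley, 1998.

[Lam *et al.*, 2011] F. Lam, D. Gusfield, and S. Sridhar. Generalizing the splits equivalence theorem and four gamete condition: perfect phylogeny on three-state characters. *SIAM Journal on Discrete Mathematics*, 2011.

[van Iersel *et al.*, 2019] L. van Iersel, M. Jones, and S. Kelk. A third strike against perfect phylogeny. *Systematic Biology*, 2019. arXiv:1804.07232.
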